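# A short complexity proof for a full Nesterov–Todd step infeasible interior-point algorithm for the monotone symmetric cone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the iteration bound for the full Nesterov–Todd (NT) step infeasible interior-point algorithm of Kheirfam and Mahdavi-Amiri for monotone linear complementarity problems over symmetric cones. The search directions and parameters are unchanged. As in the original theorem, the problem is assumed to have a solution whose eigenvalues are bounded by the numbers $\rho_p$ and $\rho_d$ that define the starting point. Under this assumption the centering steps are never executed, and the leading constant of the bound drops from 40 to 10. The proof uses the sum and the difference of the scaled iterates instead of their Jordan product. It needs no similarity relations, no eigenvalue inequalities for Jordan products and no quadratic convergence result.

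**Keywords:** Monotone linear complementarity problem, infeasible interior-point algorithm, Nesterov–Todd direction, symmetric cone.

**MSC(2010):** Primary: 90C33; Secondary: 90C51.

## 1. Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=Tr(x\circ s)$. Given a linear map $M:V\to V$ and $q\in V$, the symmetric cone linear complementarity problem asks for $(x,s)\in\mathcal K\times\mathcal K$ with

$$s=Mx+q,\qquad x\circ s=0. \tag{SCLCP}$$

Throughout, $M$ is monotone, that is,

$$\langle y,My\rangle\ge 0\quad\text{for all }y\in V. \tag{1.1}$$

Primal-dual interior-point methods (IPMs) over symmetric cones go back to Nesterov and Todd [12], and their Jordan algebraic treatment to Faybusovich [2]. Roos [13] designed an infeasible IPM for linear optimization in which each iteration takes one full feasibility step and a few full centering steps. Gu et al. [4] carried it over to symmetric cones, and Kheirfam and Mahdavi-Amiri [7] to SCLCP. The main result of [7], Theorem 3.8, bounds the number of steps by $40r\ell$, where $\ell$ is the logarithm in (3.9) below, provided that some solution is dominated by the starting point. Later, Roos [14] obtained a method for linear optimization without centering steps. It was extended to monotone complementarity problems over the orthant by Lesaja and Ozen [9], and to the Cartesian $P_*(\kappa)$-SCLCP by Kheirfam [5]. The latter is the closest later work that we know of, and for it we rely on the account in [6].

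In [7], as in the more recent analyses [6, 8] over the orthant, a step is studied through the product of the two new iterates. Their positivity then requires a continuity argument. Over a general symmetric cone, the product must also be related to the next NT scaling, which is done in [7] by similarity relations and eigenvalue inequalities from [15, 16, 17]. These tools enter the analysis of the feasibility step itself, so dropping the centering steps is not enough to dispense with them.

Here, we prove the theorem of [7] without forming that product. The scaled new iterates $\xi,\eta$ satisfy $\xi+\eta=u+u^{-1}$, where $u$ is the scaled old iterate. This gives an exact formula, (2.5), for the new proximity, and it only remains to bound $\xi-\eta$. We do so by applying monotonicity to a suitable comparison pair, (3.7). Under the hypothesis of the original theorem, at most $\lceil 10r\ell+\frac12\rceil$ steps are needed, and none of them is a centering step.

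We have not seen (2.5) or (3.7) elsewhere, but the other ingredients are known. The expression in Lemma 2.1 is a form of the gradient proximity measure of [12]; see also [11]. Comparing the iterates with combinations of the starting point and a solution is classical [10], and Lemma 3.1 is a variant of [7, Lemma 3.6]. The idea of avoiding centering, the use of the function $t+t^{-1}-2$ to that end, and an estimate of the type (3.6) are due to Roos [14].

Section 2 recalls the basic facts on symmetric cones and analyzes a full NT-step. Section 3 describes the algorithm and proves the iteration bound.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebra

Each $y\in V$ has a spectral decomposition $y=\sum_{i=1}^r\lambda_i(y)c_i$, where the Jordan frame $c_1,\dots,c_r$ is orthonormal and sums to $e$ [1, Theorem III.1.2]. Thus

$$Tr(y)=\langle e,y\rangle=\sum_i\lambda_i(y),\qquad \|y\|^2:=\langle y,y\rangle=\sum_i\lambda_i(y)^2 .$$

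We write $\|y\|_\infty=\max_i|\lambda_i(y)|$. The element $y$ lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when its eigenvalues are nonnegative (positive). Inverses and square roots are taken eigenvalue by eigenvalue. The quadratic representation is $P(w)y=2w\circ(w\circ y)-w^2\circ y$.

We use three standard facts. The first two are in [1, Sections II.3 and III.2]. The third [3, Lemma 3.2] is part of the definition of the algorithm.

- **(F1)** If $y,z\in\mathcal K$, then $\langle y,z\rangle\ge0$.
- **(F2)** For $w\in\operatorname{int}\mathcal K$, the map $D=P(w)^{1/2}=P(w^{1/2})$ is self-adjoint and positive definite, and maps $\mathcal K$ onto $\mathcal K$. Moreover, $(D^{\pm1}y)^{-1}=D^{\mp1}y^{-1}$ for $y\in\operatorname{int}\mathcal K$.
- **(F3)** For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$, called their NT-scaling point.

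For $y\in\mathcal K$ and $u\in\operatorname{int}\mathcal K$, we have

$$\|y\|\le Tr(y)\le\frac{\langle u,y\rangle}{\lambda_{\min}(u)}. \tag{2.1}$$

The second inequality is (F1) applied to $y$ and $u-\lambda_{\min}(u)e$.

### 2.2. Scaling and the proximity measure

For $w\in\operatorname{int}\mathcal K$ and $\mu>0$, we call

$$(\xi,\eta)=\frac1{\sqrt\mu}\left(P(w)^{-1/2}x,\;P(w)^{1/2}s\right)$$

the *$(w,\mu)$-image* of $(x,s)$. By (F2), this linear bijection maps $\mathcal K\times\mathcal K$ onto itself, and hence also its interior. If $(\xi',\eta')$ is the image of another pair $(x',s')$, then

$$\langle\xi,\eta'\rangle=\langle x,s'\rangle/\mu. \tag{2.2}$$

When $w$ is the NT-scaling point of $x$ and $s$, the image of $(x,s)$ has the form $(v,v)$. The proximity measure of [7] is then

$$\delta(x,s;\mu)=\tfrac12\|v-v^{-1}\| .$$

It can be computed in any other scaling as well.

**Lemma 2.1.** *Let $x,s,w\in\operatorname{int}\mathcal K$ and $\mu>0$, and let $(\xi,\eta)$ be the $(w,\mu)$-image of $(x,s)$. Then*

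$$4\delta(x,s;\mu)^2=\langle\xi-\eta^{-1},\,\eta-\xi^{-1}\rangle. \tag{2.3}$$

*Proof.* By (F2), the pair $(\xi-\eta^{-1},\eta-\xi^{-1})$ is the image of $(x-\mu s^{-1},s-\mu x^{-1})$. So, by (2.2), the right-hand side of (2.3) does not depend on $w$. At the NT-scaling point it equals $\|v-v^{-1}\|^2$. $\square$

### 2.3. The analysis of the NT-step

The next lemma gives both strict feasibility and proximity after a full step.

**Lemma 2.2.** *Let $u\in\operatorname{int}\mathcal K$ and $\xi,\eta\in V$ satisfy*

$$\xi+\eta=u+u^{-1},\qquad \|u-u^{-1}\|\le\tfrac14,\qquad \|\xi-\eta\|\le\tfrac5{12}.$$

*Then $\xi,\eta\in\operatorname{int}\mathcal K$, and*

$$\langle\xi-\eta^{-1},\,\eta-\xi^{-1}\rangle\le\tfrac1{72},\qquad \langle\xi,\eta\rangle\le r+\tfrac1{64}.$$

*Proof.* For $y\in\operatorname{int}\mathcal K$, put $g(y)=y+y^{-1}-2e$. Its eigenvalues are $(\lambda_i(y)-1)^2/\lambda_i(y)$, so $g(y)\in\mathcal K$. Any $y\in V$ with $\|y-e\|\le\frac14$ has eigenvalues at least $\frac34$. Such a $y$ therefore lies in $\operatorname{int}\mathcal K$ and satisfies

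$$\|g(y)\|\le Tr\,g(y)\le\tfrac43\|y-e\|^2\le\tfrac1{12}. \tag{2.4}$$

This applies to $u$, because $|t-1|\le|t-t^{-1}|$ for $t>0$. It also applies to $\xi$ and $\eta$, because

$$2(\xi-e)=g(u)+(\xi-\eta),\qquad 2(\eta-e)=g(u)-(\xi-\eta),$$

and both right-hand sides have norm at most $\frac1{12}+\frac5{12}=\frac12$. In particular, $\xi,\eta\in\operatorname{int}\mathcal K$.

Now $\xi-\eta^{-1}=(\xi+\eta)-(\eta+\eta^{-1})=g(u)-g(\eta)$, and likewise $\eta-\xi^{-1}=g(u)-g(\xi)$. Hence

$$\langle\xi-\eta^{-1},\,\eta-\xi^{-1}\rangle=\langle g(u)-g(\eta),\,g(u)-g(\xi)\rangle. \tag{2.5}$$

The two cross terms are nonpositive by (F1). By (2.4), what remains is at most

$$\|g(u)\|^2+\|g(\xi)\|\,\|g(\eta)\|\le\tfrac1{72}.$$

Finally, since $\langle u,u^{-1}\rangle=r$,

$$\langle\xi,\eta\rangle\le\tfrac14\|u+u^{-1}\|^2=r+\tfrac14\|u-u^{-1}\|^2\le r+\tfrac1{64}.\qquad\square$$

## 3. Infeasible full NT-step IPM

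Define the residual $r_q(x,s)=s-Mx-q$. A pair in $\mathcal K\times\mathcal K$ is an *$\epsilon$-solution* if $Tr(x\circ s)\le\epsilon$ and $\|r_q(x,s)\|\le\epsilon$. The residual is an affine function of the pair, and (1.1) gives

$$r_q(x,s)=r_q(x',s')\quad\Longrightarrow\quad\langle x-x',s-s'\rangle\ge0. \tag{3.1}$$

### 3.1. The perturbed problem

Fix $\rho_p,\rho_d>0$ and put

$$(x^0,s^0)=(\rho_pe,\rho_de),\qquad \mu^0=\rho_p\rho_d,\qquad r_q^0=r_q(x^0,s^0).$$

For $0<\nu\le1$, the perturbed problem has the constraint $r_q(x,s)=\nu r_q^0$, and its barrier parameter is $\mu=\nu\mu^0$. The hypothesis of [7, Theorem 3.8] is that

$$\text{SCLCP has a solution }(x^*,s^*)\text{ with }\|x^*\|_\infty\le\rho_p,\ \ \|s^*\|_\infty\le\rho_d. \tag{3.2}$$

It implies that $x^*$, $s^*$, $x^0-x^*$ and $s^0-s^*$ all lie in $\mathcal K$. The pair

$$(\bar x,\bar s)=(x^*,s^*)+\nu(x^0-x^*,\,s^0-s^*)$$

has residual $\nu r_q^0$.

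**Lemma 3.1.** *Assume (3.2), and let $0<\nu\le 1$ and $\mu=\nu\mu^0$. If $r_q(x,s)=\nu r_q^0$, then*

$$\langle x,\bar s\rangle+\langle\bar x,s\rangle\le\langle x,s\rangle+r\mu .$$

*Proof.* By (3.1), the left-hand side is at most $\langle x,s\rangle+\langle\bar x,\bar s\rangle$. Using $\langle x^*,s^*\rangle=0$ and then (F1), we get

$$\langle\bar x,\bar s\rangle=\nu\langle x^0,s^0\rangle-\nu(1-\nu)\langle x^0-x^*,s^0-s^*\rangle\le\nu r\mu^0=r\mu.\qquad\square$$

### 3.2. The algorithm

As in [7], take $\theta=\frac1{10r}$ and $\tau=\frac1{16}$. Let $x,s\in\operatorname{int}\mathcal K$ have NT-scaling point $w$ and $(w,\mu)$-image $(v,v)$. The feasibility step [7, (3.4)–(3.5)] moves to $(x^f,s^f)=(x+\Delta x,s+\Delta s)$, where

$$\begin{aligned}
M\Delta x-\Delta s&=\theta\nu r_q^0,\\
P(w)^{-1/2}\Delta x+P(w)^{1/2}\Delta s&=\sqrt\mu\,\big((1-\theta)v^{-1}-v\big).
\end{aligned} \tag{3.3}$$

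This square system is nonsingular. Indeed, a solution of its homogeneous version has $\Delta x=-P(w)\Delta s$ and $\langle\Delta x,\Delta s\rangle\ge0$, so it is zero. A centering step is defined by the same system with $0$ in place of $\theta$.

**Algorithm 1** (Kheirfam and Mahdavi-Amiri [7]).

```
Input: ε, ρ_p, ρ_d > 0;  θ = 1/(10r);  τ = 1/16.
(x, s) := (x⁰, s⁰);  ν := 1;  μ := μ⁰;
while max{ Tr(x∘s), ‖r_q(x, s)‖ } > ε
    feasibility step:  (x, s) := (x^f, s^f);
    update:            ν := (1 − θ)ν;  μ := (1 − θ)μ;
    while δ(x, s; μ) ≥ τ
        take a centering step;
    end while
end while
```

This stopping test is the one described in the text of [7]. The pseudocode there has $r\mu$ in place of $Tr(x\circ s)$. We treat both versions.

### 3.3. Analysis of the feasibility step

**Lemma 3.2.** *Assume (3.2). Let $0<\nu\le1$, $\mu=\nu\mu^0$ and $\mu^+=(1-\theta)\mu$. Suppose that $x,s\in\operatorname{int}\mathcal K$, $r_q(x,s)=\nu r_q^0$ and $\delta(x,s;\mu)\le\frac1{16}$. Then $x^f,s^f\in\operatorname{int}\mathcal K$, and*

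$$r_q(x^f,s^f)=(1-\theta)\nu r_q^0,\qquad \delta(x^f,s^f;\mu^+)<\tfrac1{16},\qquad \langle x^f,s^f\rangle\le\left(r+\tfrac1{64}\right)\mu^+ .$$

*Proof.* The first equation of (3.3) gives the new residual. Let $w$ be the NT-scaling point of $x$ and $s$. In this proof, "image" means $(w,\mu^+)$-image. The image of $(x,s)$ is $(u,u)$, where $u=v/\sqrt{1-\theta}$. Let $(\xi,\eta)$ be the image of $(x^f,s^f)$. The second equation of (3.3) becomes

$$\xi+\eta=u+u^{-1}. \tag{3.4}$$

We verify the other two hypotheses of Lemma 2.2.

*The bound on $u-u^{-1}$.* Each eigenvalue $\lambda$ of $v$ satisfies $\max\{\lambda,\lambda^{-1}\}-1\le|\lambda-\lambda^{-1}|\le\frac18$. Since $1\le(1-\theta)^{-1/2}\le\frac{16}{15}$, the eigenvalues of $u$ lie in $[\frac89,\frac65]$. Put

$$p=u^{-1}-(1-\theta)u=\sqrt{1-\theta}\,(v^{-1}-v),$$

so that $\|p\|\le\frac18$. Then

$$\|u-u^{-1}\|=\|\theta u-p\|\le\tfrac65\theta\sqrt r+\tfrac18\le\tfrac3{25}+\tfrac18<\tfrac14. \tag{3.5}$$

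*The bound on $\xi-\eta$.* Let $(a,b)$ and $(c,d)$ be the images of $(x^*,s^*)$ and $\nu(x^0-x^*,s^0-s^*)$, respectively. Then $a,b,c,d\in\mathcal K$, and $(a+c,b+d)$ is the image of $(\bar x,\bar s)$. By (2.1), (2.2) and Lemma 3.1,

$$\begin{aligned}
\sigma:=\|a\|+\|b\|+\|c\|+\|d\|&\le\tfrac98\langle u,a+b+c+d\rangle\\
&\le\tfrac98\Big(\|u\|^2+\frac r{1-\theta}\Big)\le\tfrac98\Big(\tfrac{36}{25}+\tfrac{10}9\Big)r=2.87\,r .
\end{aligned} \tag{3.6}$$

Consider the affine combination

$$(\hat x,\hat s)=\big(1-\tfrac\theta2\big)(x,s)+\theta(x^*,s^*)-\tfrac\theta2(\bar x,\bar s). \tag{3.7}$$

Its residual is $(1-\theta)\nu r_q^0$, the same as that of $(x^f,s^f)$. Its image is $(1-\frac\theta2)(u,u)+\frac\theta2(a-c,\,b-d)$.

Let $(y,z)$ be the image of $(x^f-\hat x,\,s^f-\hat s)$. By (3.1) and (2.2), we have $\langle y,z\rangle\ge0$, that is, $\|y-z\|\le\|y+z\|$. Using (3.4), we find

$$y+z=p-\tfrac\theta2(a+b-c-d),\qquad y-z=\xi-\eta-\tfrac\theta2(a-b-c+d).$$

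The triangle inequality and (3.6) now give

$$\|\xi-\eta\|\le\|y-z\|+\tfrac\theta2\sigma\le\|p\|+\theta\sigma\le0.125+0.287<\tfrac5{12}. \tag{3.8}$$

By (3.4), (3.5) and (3.8), Lemma 2.2 applies. It shows that $\xi$ and $\eta$, and hence $x^f$ and $s^f$, lie in $\operatorname{int}\mathcal K$. With Lemma 2.1 it gives $4\delta(x^f,s^f;\mu^+)^2\le\frac1{72}<\frac1{64}$. With (2.2) it gives the bound on $\langle x^f,s^f\rangle$. $\square$

### 3.4. Complexity

Put

$$\ell=\log\frac{\max\{Tr(x^0\circ s^0),\,\|r_q^0\|\}}{\epsilon}. \tag{3.9}$$

If $\ell\le0$, the starting point is already an $\epsilon$-solution. Otherwise, the main result applies.

**Theorem 3.3.** *Let $M$ be monotone and $\ell>0$. Suppose that SCLCP has a solution $(x^*,s^*)$ with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. Then Algorithm 1 is well defined, takes no centering step, and finds an $\epsilon$-solution after at most*

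$$\left\lceil10r\ell+\tfrac12\right\rceil\le\max\{1,\,40r\ell\}$$

*steps. If $r\mu$ replaces $Tr(x\circ s)$ in the stopping test, the algorithm stops within the same number of steps, with $\max\{r\mu,\|r_q(x,s)\|\}\le\epsilon$ and $Tr(x\circ s)\le(r+\frac1{64})\mu$.*

*Proof.* Initially $\nu=1$ and $\delta(x^0,s^0;\mu^0)=0$. By Lemma 3.2 and induction, every feasibility step ends at an interior pair with $\delta<\tau$, so the inner loop is never entered. After $k$ steps,

$$\nu=(1-\theta)^k,\qquad r_q(x,s)=\nu r_q^0,\qquad r\mu=\nu\,Tr(x^0\circ s^0),\qquad Tr(x\circ s)\le\left(r+\tfrac1{64}\right)\mu .$$

Since $1-\theta\le\exp(-\theta)$ and $1+\frac1{64r}\le\exp(\theta/2)$, it follows that

$$\max\{Tr(x\circ s),\ r\mu,\ \|r_q(x,s)\|\}\le\epsilon\,\exp\!\big(\ell-(k-\tfrac12)\theta\big).$$

The right-hand side is at most $\epsilon$ once $k\ge10r\ell+\frac12$.

Finally, put $t=10r\ell$. Then $\lceil t+\frac12\rceil$ equals $1$ if $t\le\frac12$, and is less than $t+\frac32<4t$ otherwise. $\square$

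**Remark 3.4.** Theorem 3.3 contains Theorem 3.8 of [7], with two points made explicit that any version of the result requires.

1. When $0<40r\ell<1$, one step is still needed, so the bound $40r\ell$ has to be rounded up.
2. The test with $r\mu$ does not by itself ensure $Tr(x\circ s)\le\epsilon$. For $V=\mathbb R$, $M=1$, $q=0$, $\rho_p=\rho_d=1$ and $\epsilon=0.9$, it stops at $x=s=0.95$, where $xs=0.9025$.

**Remark 3.5.** The analysis in [7] also assumes that SCLCP is strictly feasible (Assumption 1 there) and that $\rho_p\|M\|\le\rho_d$ (condition (3.13) there). Neither is used above. The certificate of [7] is retained by contraposition: if a feasibility step leaves $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$, or if a centering step is ever called for, then no solution satisfies the bounds in (3.2).
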